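# Conditional Hardness of Bounding and Solving Quadratic Assignment Problems Associated with the Hamming Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamming distance matrix of a hypercube with $n=2^d$ vertices has rank only $d+1$. Mittelmann and Peng used its structure to obtain inexpensive semidefinite bounds for the associated quadratic assignment problem (QAP). We prove two worst-case limits on what this structure can provide.

The first assumes the Unique Games Conjecture, for which OpenAI released a proof in 2026. For all constants $\eta>0$ and $C$, it is NP-hard to tell whether the optimum is at most $1+\eta$ times the total flow or more than $C$ times the total flow. This holds for nonnegative flow matrices with $O(n)$ nonzero entries. Hence, unless P = NP, no polynomial-time bound is always within a constant factor of the optimum. The same holds for Manhattan grids of fixed side length and growing dimension.

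The second assumes the Exponential Time Hypothesis. There is a constant $c>0$ such that the QAP on the hypercube cannot be solved in time $O(n^{cn})$, even for polynomially bounded integer flows. Enumeration is therefore optimal up to the constant in the exponent.

**Key words.** Quadratic Assignment Problem (QAP), Hamming Distance, Lower Bound, Unique Games, Exponential Time Hypothesis (ETH).

## 1 Introduction

Let $H$ be the Hamming distance matrix of the hypercube $Q_d=\{0,1\}^d$, let $n=2^d$, and let $\Pi$ be the set of $n\times n$ permutation matrices. We study the problem

$$\mathrm{OPT}(A)=\min_{X\in\Pi}\ \mathrm{Tr}(AXHX^T), \tag{1}$$

where the flow matrix $A$ is symmetric with zero diagonal. The task is to give distinct binary codewords to $n$ facilities so that pairs with a large flow receive nearby words. Problems of this form occur in index assignment for communication channels and in mapping a computation onto a hypercube network [6, 15].

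Write $W(A)=\sum_{i,j}a_{ij}$ for the total flow. When $A\ge0$, every assignment costs between $W(A)$ and $dW(A)$. We call $W(A)$ the trivial bound.

Mittelmann and Peng [15] showed that $XHX^T$ is an affine function of a projection matrix of rank $d$. From this they derived small semidefinite programming (SDP) relaxations of (1). Their bounds were close to the best known solutions on many instances, but were weak when $A$ was very sparse. They asked whether sparsity could be used to strengthen the bounds, and whether the bounds could support an effective exact method. Behind both questions lies a more basic one: does the structure of $H$ make (1) easier than a general QAP?

The general problem is well understood. It has no constant-factor approximation unless P = NP [21], even for metric distances [19]. Cygan et al. [7] proved that it cannot be solved in time $2^{o(n\log n)}$ under ETH. These reductions choose the distance matrix to suit the input, so they do not apply to a fixed matrix such as $H$.

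Fixing the distance matrix can change the answer. For the distances of a path we obtain minimum linear arrangement, which dynamic programming solves in time $2^n n^{O(1)}$ [3]. That problem is hard to approximate within every constant under the Small-Set Expansion Hypothesis [20]; see also the recent preprint [4]. For the hypercube, NP-hardness of exact solution follows from [6, 22]. We know of no earlier result that excludes every constant approximation factor for (1), or that excludes running time $2^{O(n)}$.

In this paper we exclude both, under standard hypotheses.

Our first result (Theorem 3.3) assumes the Unique Games Conjecture. It states that for all $\eta>0$ and $C$ it is NP-hard to distinguish $\mathrm{OPT}(A)\le(1+\eta)W(A)$ from $\mathrm{OPT}(A)>C\,W(A)$, even when $A\ge0$ has $O(n)$ nonzero entries. If also P ≠ NP, every polynomial-time bound therefore stays near the trivial bound on some sparse instances whose optimum is larger by any prescribed factor.

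The test and the decoding in this proof are those of Chawla et al. [5] for sparsest cut with general demands; see also Khot and Vishnoi [14]. However, (1) has no demand pairs, and it requires a cheap codeword for every facility rather than one cheap cut. We handle both points by giving each label logarithmically many coordinates. Injectivity then takes the place of the demands.

Our second result (Theorem 4.6) assumes ETH and states that solving (1) exactly takes time $n^{\Omega(n)}$. As in [7], we group Boolean variables and allow the reduction to produce $2^{O(n)}$ instances. The difficulty specific to $H$ is that the objective is a sum of $d$ identical cut functions, and the coordinates interact only through the requirement that codewords be distinct. We show that this requirement can impose linear equations between the coordinates of a codeword. With these equations, $n$ facilities can encode a cut problem on $\Omega(n\log n)$ vertices.

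Section 2 establishes the properties of the Hamming distance that we need. Section 3 treats bounds and approximation, and Section 4 treats exact solution. Section 5 records the limits of the results.

## 2 Properties of QAPs associated with the Hamming distance

We write $\delta(x,y)$ for the Hamming distance in a cube of any dimension. A *subcube* is a set obtained by fixing some coordinates. Logarithms have base 2.

**Definition 2.1.** For a map $f$ from the facilities to a cube, put

$$\mathrm{cost}_A(f)=\sum_{i,j}a_{ij}\,\delta(f(i),f(j)).$$

If $A\ge0$ and $A\ne0$, the *mean length* of $f$ is $L_A(f)=\mathrm{cost}_A(f)/W(A)$. An *assignment* is a bijection from the facilities onto $Q_d$.

Thus (1) asks for an assignment of least cost. We first note that, for approximation, sparse flows are as general as dense ones.

**Lemma 2.2.** *Let $0<\zeta<1$. From a nonzero rational flow matrix $A\ge0$ one can compute in polynomial time a flow matrix $A'\ge0$ with $O(n/\zeta^2)$ nonzero entries such that $L_{A'}(f)$ and $L_A(f)$ are within a factor $1+\zeta$ of each other, for every map $f$ into any cube.*

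*Proof.* By the theorem of Batson, Spielman and Srivastava [2], one can compute in deterministic polynomial time a reweighted subgraph with $O(n/\zeta^2)$ edges in which every cut has between $1$ and $1+\zeta$ times its original weight. Now $\mathrm{cost}_A(f)$ is twice the sum of the cuts defined by the coordinates of $f$, and $W(A)$ is the sum of the cuts around single facilities. So both are multiplied by a factor in $[1,1+\zeta]$. □

We next describe the side constraints that problem (1) can express.

**Definition 2.3.** A *placement system* in $Q_d$ consists of the following data.

- Pairwise disjoint subcubes $R_r$, called *regions*, none of which contains $0$ or a unit vector.
- For each region, a linear map $\phi_r$ on $\mathbb R^d$, given by a matrix with at most $d$ rows and entries in $\{0,\pm1\}$.
- A set of *items*. Each item $i$ has a region index $r(i)$, a subcube $S_i\subseteq R_{r(i)}$ and a point $z_i\in S_i$.

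A *placement* is a choice of pairwise distinct points $x_i\in F_i$, where

$$F_i=\{x\in S_i:\ \phi_{r(i)}(x)=\phi_{r(i)}(z_i)\}. \tag{2}$$

An *objective* is an integer combination of the constant $1$, the coordinates $x_{ik}$ and the distances $\delta(x_i,x_j)$.

Let $\mathcal P_d=\mathrm{conv}\{XHX^T:X\in\Pi\}$. Up to an affine change of variables, this is the set relaxed in [15].

**Theorem 2.4.** *Given a placement system and an objective $g$, one can decide whether a placement exists, and find the minimum of $g$ over all placements, from the optimal value of at most one instance of (1). This instance is constructed in polynomial time. Its entries are nonnegative integers bounded by a fixed polynomial in $n$ and the largest absolute coefficient of $g$.*

*Moreover, for objectives $g_1,\dots,g_p$, the convex hull of the values of $(g_1,\dots,g_p)$ on placements is either empty or an affine image of a face of $\mathcal P_d$.*

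*Proof.* Call a function of an assignment $\pi$ a *form* if it equals

$$c_0+\sum_{i<j}c_{ij}\,\delta(\pi(i),\pi(j))$$

with integer coefficients. The sum of all pairwise distances does not depend on $\pi$, so we may add a common constant to all the $c_{ij}$. Minimizing a form is therefore an instance of (1) with nonnegative entries. Forms are invariant under isometries of $Q_d$.

Give item $i$ the target $q_i=\phi_{r(i)}(z_i)$. For each $r$ and $q$, compare the number of items with region $r$ and target $q$ to $|R_r\cap\phi_r^{-1}(q)|$. If it is larger, there is no placement and we stop. Otherwise add *fillers* with region $r$, target $q$ and subcube $S_i=R_r$ until the two numbers agree. The facilities are the items, the fillers, $d+1$ anchors $o_0,\dots,o_d$, and enough idle facilities to make $n$ in total.

We use three penalties. The first is

$$P_0=\sum_{k=1}^d\big(\delta(\pi(o_0),\pi(o_k))-1\big)\ \ge 0 .$$

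If $P_0=0$, a unique isometry moves $\pi(o_0)$ to $0$ and each $\pi(o_k)$ to the $k$-th unit vector. After this normalization,

$$2\pi(i)_k=1+\delta(\pi(i),\pi(o_0))-\delta(\pi(i),\pi(o_k)). \tag{3}$$

Substituting (3) turns $2g$ into a form $\tilde g$. It also turns the following two expressions into forms, where the sums run over items and fillers:

$$P_1=2\sum_i \mathrm{dist}(\pi(i),S_i),\qquad P_2=2\sum_i\big\langle q_i,\ q_i-\phi_{r(i)}(\pi(i))\big\rangle .$$

Here we use that the distance to a subcube is an affine function on $Q_d$.

When $P_0=0$ we have $P_1\ge0$. When $P_0=P_1=0$, the items and fillers of region $r$ occupy all of $R_r$. Their vectors $\phi_r(\pi(i))$ are then a rearrangement of their targets, so the two families have the same sum of squared norms. Hence

$$P_2=\sum_i\|q_i-\phi_{r(i)}(\pi(i))\|^2\ \ge0 . \tag{4}$$

Let $Z$ be the set of assignments with $P_0=P_1=P_2=0$. By (4), each member of $Z$, once normalized, restricts to a placement. Conversely, every placement extends to a member of $Z$. Put the anchors at $0$ and the unit vectors, the fillers at the unused points of their sets $R_r\cap\phi_r^{-1}(q)$, and the idle facilities at the remaining points.

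For a form $P$, let $\|P\|=|c_0|+d\sum|c_{ij}|$. This bounds $|P|$ on all assignments. Define

$$\Phi_3=\tilde g,\qquad \Phi_t=\Phi_{t+1}+\big(\|\Phi_{t+1}\|+\|\tilde g\|+1\big)P_t\quad(t=2,1,0).$$

On $Z$ we have $\Phi_0=2g\le\|\tilde g\|$. Outside $Z$, the first nonzero penalty is a positive integer, so $\Phi_0>\|\tilde g\|$. The minimum of $\Phi_0$ thus gives the required information, and its coefficients are polynomially bounded.

Finally, forms are affine functions of $XHX^T$. Each penalty is nonnegative where the earlier ones vanish, so the three equations successively cut out faces of $\mathcal P_d$. If $Z\neq\emptyset$, the map $(\tilde g_1,\dots,\tilde g_p)/2$ sends the last face onto the stated convex hull. □

## 3 Hardness of Estimating Bounds

This section has two parts. The first states the hypothesis and the one analytic fact that we use. The second gives the reduction and its consequences for bounds.

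### 3.1 Unique games and influences

A *translation game* over a finite abelian group $\Gamma$ has a set $V$ of variables and a nonempty list of constraints $e=(u,v,c_e)$, with $u\ne v$ and $c_e\in\Gamma$. A labeling $\ell:V\to\Gamma$ satisfies $e$ if $\ell(v)=\ell(u)+c_e$. The *value* of the game is the largest fraction of constraints that one labeling satisfies.

**Hypothesis 3.1.** *For every $\varepsilon\in(0,1/2)$ there is a finite abelian group $\Gamma$ for which it is NP-hard to distinguish translation games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.*

By [13], this is equivalent to Khot's Unique Games Conjecture [12]. It is also the statement, with $\Gamma=\mathbb F_2^s$, for which a proof is given in the preprint [17]. We use it only as a black box and keep it as an explicit hypothesis.

For $g:\{0,1\}^D\to\{0,1\}$, the influence $\mathrm{Inf}_k(g)$ is the probability that flipping coordinate $k$ of a uniform point changes $g$. Put $I(g)=\sum_k\mathrm{Inf}_k(g)$. Let $\mathrm{Ent}(g)$ be the Shannon entropy, in bits, of the value of $g$ at a uniform point. The following is a qualitative form of the theorem of Kahn, Kalai and Linial [11]; see [16, Section 9.6].

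**Lemma 3.2.** *For all $J,\rho>0$ there is $\tau>0$, independent of $D$, such that every $g$ with $I(g)\le J$ and $\mathrm{Ent}(g)\ge\rho$ has a coordinate of influence at least $\tau$.*

### 3.2 The gap theorem

**Theorem 3.3.** *Assume Hypothesis 3.1. Fix $\eta\in(0,1)$ and an integer $C\ge2$. Given a nonzero rational flow matrix $A\ge0$ of order $n=2^d$, it is NP-hard to distinguish the following cases.*

*(a) Some assignment $\pi$ has $L_A(\pi)\le1+\eta$.*

*(b) Every injective map $f$ into $Q_{Cd}$, and in particular every assignment, has $L_A(f)>C$.*

*This remains true when $A$ has $O(n/\eta^2)$ nonzero entries.*

*Proof.* It suffices to prove the theorem without its last sentence. Indeed, we can then apply it with $\eta/3$ and $2C$, and use Lemma 2.2 with $\zeta=\eta/3$.

*Parameters.* Put $K=2C$, and take $\tau$ from Lemma 3.2 with $J=16K$ and $\rho=1/(2K)$. Let $\lambda=\lceil32K/\tau\rceil$, and fix a rational $\varepsilon>0$ with

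$$2\lambda\varepsilon\le\eta,\qquad \varepsilon<\frac1{4K\lambda^2}. \tag{5}$$

Take a translation game over the group $\Gamma$ that Hypothesis 3.1 provides for this $\varepsilon$. After adding unused variables, we may assume $V=\{0,1\}^b$ with $b\ge1$. Set

$$m=\lceil b/\varepsilon\rceil,\qquad D=|\Gamma|m,\qquad d=b+D .$$

Then $b\le\varepsilon D$ and $\lambda\le D$. Since $\Gamma$ and $\varepsilon$ are fixed, $n=2^d$ is polynomial in $|V|$.

*The instance.* The facilities are the pairs $(v,y)$ with $v\in V$ and $y\in\{0,1\}^{\Gamma\times[m]}$. For $c\in\Gamma$, define a permutation of coordinates by $(T_cy)_{\gamma,j}=y_{\gamma-c,j}$. Choose a constraint $e=(u,v,c_e)$ and a point $y$ uniformly. We distribute flow symmetrically according to two experiments.

1. A total flow of $1$ goes to the pair $(v',y),(v',y')$. Here $v'$ is uniform in $\{u,v\}$, and $y'$ is $y$ with one uniformly chosen coordinate flipped.
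2. A total flow of $\lambda/D$ goes to the pair $(u,y),(v,T_{c_e}y)$.

Thus $1\le W(A)=1+\lambda/D\le2$, and $A$ can be written down in polynomial time.

*Games of large value.* Suppose that $\ell$ satisfies at least a $1-\varepsilon$ fraction of the constraints. The map

$$\pi(v,y)=(v,\ T_{-\ell(v)}y)$$

is an assignment. Pairs of the first kind are at distance $1$. A pair of the second kind is at distance at most $b$ if its constraint is satisfied, and at most $b+D$ otherwise. Therefore

$$L_A(\pi)\le\mathrm{cost}_A(\pi)\le1+\frac\lambda D(b+\varepsilon D)\le1+\eta .$$

*Games of small value.* Suppose that an injective map $f$ into $Q_{Cd}$ has $L_A(f)\le C$. We show that the game has value greater than $\varepsilon$.

Since $d\le2D$, we may append constant coordinates so that $f$ has exactly $KD$ coordinates. Let $f_{i,v}(y)$ be coordinate $i$ of $f(v,y)$, and put

$$\Delta_{i,e}=\Pr_y\big[f_{i,u}(y)\ne f_{i,v}(T_{c_e}y)\big].$$

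With $i\in[KD]$ and $e$ independent and uniform, summing over the coordinates gives

$$\mathrm{cost}_A(f)=K\,\mathbb E\,\frac{I(f_{i,u})+I(f_{i,v})}2+K\lambda\,\mathbb E\,\Delta_{i,e}. \tag{6}$$

The left side is at most $C\,W(A)\le K$. By Markov's inequality, each of the two conditions

$$I(f_{i,u})+I(f_{i,v})\le16K,\qquad \Delta_{i,e}\le 8K/\lambda \tag{7}$$

fails with probability at most $1/(8K)$.

We now use injectivity. For each fixed $u$, the word $f(u,y)$ has entropy $D$. Subadditivity of entropy gives $\sum_i\mathrm{Ent}(f_{i,u})\ge D$. There are $KD$ terms, each at most $1$, so at least a $1/(2K)$ fraction of the indices $i$ satisfy

$$\mathrm{Ent}(f_{i,u})\ge1/(2K). \tag{8}$$

Hence (7) and (8) hold together with probability at least $1/(4K)$. Call such a pair $(i,e)$ *good*.

For every $i$ and every variable $v$, define the list

$$\Lambda_i(v)=\{\gamma\in\Gamma:\ \mathrm{Inf}_{(\gamma,j)}(f_{i,v})\ge\tau/2\ \text{ for some } j\in[m]\}.$$

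Let $(i,e)$ be good. By (7), the lists $\Lambda_i(u)$ and $\Lambda_i(v)$ have at most $32K/\tau\le\lambda$ elements each. By Lemma 3.2, some coordinate $(\gamma,j)$ has influence at least $\tau$ on $f_{i,u}$. Changing a function on a fraction $\Delta$ of its inputs changes each influence by at most $2\Delta$. Since $\Delta_{i,e}\le\tau/4$, we get

$$\mathrm{Inf}_{(\gamma+c_e,j)}(f_{i,v})=\mathrm{Inf}_{(\gamma,j)}(f_{i,v}\circ T_{c_e})\ge\tau/2 .$$

So $\gamma\in\Lambda_i(u)$ and $\gamma+c_e\in\Lambda_i(v)$.

Choose $i$ uniformly. Label each variable independently by a uniform member of its list, or arbitrarily if the list is empty. The expected fraction of satisfied constraints is at least $1/(4K\lambda^2)$, which exceeds $\varepsilon$ by (5). □

The first consequence applies to every efficiently computable bound, whether or not it is based on SDP.

**Corollary 3.4.** *Assume Hypothesis 3.1 and P ≠ NP. Let $\mu$ be computable in polynomial time, with $\mu(A)\le\mathrm{OPT}(A)$ for all $A\ge0$. For every $\eta\in(0,1)$ and every $C$, there are flow matrices $A\ge0$ of arbitrarily large order, with $O(n/\eta^2)$ nonzero entries, such that*

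$$\mu(A)\le(1+\eta)W(A)\qquad\text{and}\qquad \mathrm{OPT}(A)>C\,W(A).$$

*Also, no polynomial-time algorithm approximates (1) within a constant factor for all $A\ge0$.*

*Proof.* If the first claim failed, the test $\mu(A)\le(1+\eta)W(A)$ would separate the two cases of Theorem 3.3 for all large $n$. Instances of bounded order can be solved by enumeration. For the second claim, an algorithm with ratio $\alpha$ would separate the cases when $C\ge2\alpha$. □

Since case (b) allows longer codewords, the result extends to other distance matrices.

**Corollary 3.5.** *Assume Hypothesis 3.1 and fix $k\ge2$. Consider the QAP with nonnegative flows on the grid $\{0,\dots,k-1\}^d$, where $d$ is part of the input, with either the Manhattan distance or the $k$-ary Hamming distance. For every $\eta\in(0,1)$ and integer $C\ge2$, it is NP-hard to distinguish optimum at most $(1+\eta)W(A)$ from optimum greater than $C\,W(A)$.*

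*Proof.* Apply Theorem 3.3 with $\max\{2C,k\}$ in place of $C$, and add $k^d-2^d$ facilities without flow. The size remains polynomial. Both spaces contain $Q_d$ isometrically, which transfers case (a).

The unary code embeds the Manhattan grid isometrically in $Q_{(k-1)d}$. Coding symbols by unit vectors embeds the $k$-ary Hamming space in $Q_{kd}$ and doubles all distances. These two embeddings transfer case (b). □

## 4 Hardness of Exact Solution

Throughout this section $d$ is sufficiently large, and

$$w=\lfloor d/30\rfloor,\qquad N_0=2^{-18}nw .$$

Let $G=(V,E)$ be a simple graph of maximum degree at most three with $N\le N_0$ vertices and integer edge weights $c_{uv}$. We reduce the cut problem

$$\min_{\xi\in\{0,1\}^V}\ \sum_{uv\in E}c_{uv}\,(\xi_u\oplus\xi_v) \tag{9}$$

to instances of (1) of order $n$, where $\oplus$ is addition modulo 2.

Each bit $\xi_v$ will be stored in three coordinates of one codeword, one coordinate for each edge at $v$. The first subsection selects these coordinates and groups the vertices. The second turns the groups into placement systems. The third derives the lower bound.

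### 4.1 Grouping the vertices

Attach half-edges, each with a single end, so that every vertex has exactly three incident edges. For coloring and labeling we count half-edges as edges.

Color the edges so that two of them get different colors whenever they share an end or are joined by an edge. Each edge conflicts with at most $12$ others, so a greedy coloring uses at most $13$ colors. For $uv\in E$, the only color present at both $u$ and $v$ is then the color of $uv$.

Reserve $26w$ coordinates of $Q_d$ and name them

$$(a,j,\iota),\qquad a\in[13],\quad j\in\mathbb Z_w,\quad \iota\in\{0,1\}.$$

Give each edge $e$ a *label* $(j_e,t_e)$, with $j_e\in\mathbb Z_w$ and $t_e\in\{0,1\}^{\mathbb Z_w}$. The labels will be chosen in Lemma 4.2. Fix an order of the ends of $e$. The first end receives the word $t_e$. The second end, if there is one, receives the word that agrees with $t_e$ at position $j_e$ and differs from it at every other position.

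Let $v$ have edges $e_1,e_2,e_3$, with colors $a_1<a_2<a_3$, from which it receives the words $t_1,t_2,t_3$. Put $p_h=j_{e_h}-j_{e_1}$, so that $p_1=0$. We define

- the *slot* of $v$ as $j_v=j_{e_1}$;
- the *shape* of $v$ as $\sigma=(a_1,a_2,a_3,p_2,p_3)$;
- the *type* of $v$ as $\theta_v=(\sigma,t_1,t_2,t_3)$.

There are $\binom{13}{3}w^2=286w^2$ shapes. For a type $\theta$ and $j\in\mathbb Z_w$, define the *triple*

$$T(\theta,j)=\big\{\,(a_h,\ j+p_h,\ t_h(j+p_h)) : h=1,2,3\,\big\}. \tag{10}$$

For fixed $\theta$ these $w$ triples are disjoint. Let $T(\theta)$ be their union.

**Lemma 4.1.** *For every $e=uv\in E$, the sets $T(\theta_u)$ and $T(\theta_v)$ have exactly one common coordinate $k_e$. It belongs to both $T(\theta_u,j_u)$ and $T(\theta_v,j_v)$.*

*Proof.* A common coordinate must have the color $a$ of $e$. If $u$ receives the word $t$ from $e$, the coordinates of color $a$ in $T(\theta_u)$ are $(a,j,t(j))$ for $j\in\mathbb Z_w$. The same holds for $v$ and its word. The two words agree only at $j_e$, so $k_e=(a,j_e,t_e(j_e))$. If $e$ is the $h$-th edge at $u$, then $j_u+p_h=j_e$, which places $k_e$ in $T(\theta_u,j_u)$. The argument for $v$ is identical. □

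**Lemma 4.2.** *In time polynomial in $n$ one can choose the labels and partition $V$ into bundles with the following properties. The vertices of a bundle have a common type and distinct slots. At most $2^{-17}n/w^2$ bundles have any given shape.*

*Proof.* Choose the labels independently and uniformly. For each vertex, the tuple $(j_v,p_2,p_3,t_1,t_2,t_3)$ is uniform on a set of size $M=w^38^w$. The tuples of two distinct nonadjacent vertices are independent. Let $N_\omega$ be the number of vertices whose tuple is $\omega$. Then

$$\mathbb E\sum_\omega\Big(N_\omega-\frac NM\Big)^2=\sum_{u,v\in V}\Big(\Pr[u\text{ and }v\text{ have the same tuple}]-\frac1M\Big)\le4N .$$

Each event on the right depends on at most six labels, and a label has at most $n$ possible values. So the method of conditional expectations finds, in polynomial time, labels for which the sum of squares is at most $4N$.

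Since $M^2\le w^6n^{1/5}$, we have $N_0\ge4M^2$ for large $d$. Hence, for every $\omega$,

$$N_\omega\le N_0/M+2\sqrt{N_0}\le2N_0/M .$$

For each type, form bundles by repeatedly taking one remaining vertex from every slot that still has one. This gives at most $2N_0/M$ bundles per type. Each shape has $8^w$ types, and so at most $2N_0/w^3=2^{-17}n/w^2$ bundles. □

### 4.2 The placement systems

Let $\Sigma=\{s\in\{0,1\}^3:s_1=0\}$. We use one region $R_{\sigma,s}$ for each shape $\sigma$ and each $s\in\Sigma$, which makes $1144w^2$ regions.

The regions are defined by coordinates other than the reserved ones. Two such coordinates are fixed to $1$, and another $\lceil\log(1144w^2)\rceil$ encode the index of the region. For large $d$ there are enough coordinates for this. We identify each region with $Q_{d'}$ through its $d'$ free coordinates. Then $2^{d'}\ge2^{-14}n/w^2$, and Lemma 4.2 gives

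$$\#\{\text{bundles of shape }\sigma\}\le 2^{d'}/8 . \tag{11}$$

Write $y(a,j)=x_{(a,j,0)}+x_{(a,j,1)}$. The linear map of region $R_{\sigma,s}$ is

$$\phi_\sigma(x)=\big(\,y(a_h,j+p_h)-y(a_1,j)\,\big)_{h\in\{2,3\},\ j\in\mathbb Z_w}. \tag{12}$$

This map does not depend on the words $t_h$. For that reason all $8^w$ types of one shape can share a region.

Now choose a *base point* $z_\beta\in Q_{d'}$ for each bundle $\beta$. A bundle of type $\theta$ and shape $\sigma$ gives four items $(\beta,s)$, one for each $s\in\Sigma$, defined as follows.

- The region of $(\beta,s)$ is $R_{\sigma,s}$.
- Its point $z_{\beta,s}$ is obtained from $z_\beta$ by adding $s_h$ modulo 2 to the $h$-th coordinate of every triple $T(\theta,j)$.
- A triple $T(\theta,j)$ is *live* for $(\beta,s)$ if $z_{\beta,s}$ is constant on it.
- Its subcube $S_{\beta,s}$ consists of the points that agree with $z_{\beta,s}$ outside the live triples.

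Each triple is live for exactly one $s\in\Sigma$. For $v\in\beta$, let $i(v)$ be the item of $\beta$ for which $T(\theta_v,j_v)$ is live. Every choice $z=(z_\beta)$ of base points thus defines a placement system $\mathcal S(z)$.

**Lemma 4.3.** *In $\mathcal S(z)$, the set $F_i$ consists of the points obtained from $z_i$ by complementing some of the live triples of $i$.*

*Given a placement, define its decoding $\xi\in\{0,1\}^V$ by setting $\xi_v=1$ exactly when $T(\theta_v,j_v)$ is complemented in $x_{i(v)}$. For each $uv\in E$ there is an objective $g_{uv}$, with coefficients $O(d)$, that equals $\xi_u\oplus\xi_v$ on all placements.*

*Proof.* Let $x\in S_i$. Of the two coordinates in $y(a_h,j+p_h)$, only the one in $T(\theta,j)$ can differ between $x$ and $z_i$. By (12), the equation $\phi_\sigma(x)=\phi_\sigma(z_i)$ therefore says that the real vector $x-z_i$ is constant on every triple. On a live triple $z_i$ is constant, so this means that the triple is either unchanged or complemented. The other triples are fixed in $S_i$. This proves the first claim.

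Let $e=uv$, $i=i(u)$ and $i'=i(v)$. These items are distinct, because $u$ and $v$ have different sets of colors. By Lemma 4.1, $k_e$ is the only coordinate that is free in both $S_i$ and $S_{i'}$. For every other $k$, one of $x_{ik}$ and $x_{i'k}$ is fixed, so $|x_{ik}-x_{i'k}|$ is affine in the other. Hence

$$x_{ik_e}\oplus x_{i'k_e}=\delta(x_i,x_{i'})-\sum_{k\ne k_e}|x_{ik}-x_{i'k}|$$

agrees with an objective on all placements. The left side equals $\xi_u\oplus\xi_v$ if $z_i$ and $z_{i'}$ agree at $k_e$, and $1-(\xi_u\oplus\xi_v)$ otherwise. □

A single system may fail to represent some $\xi$, since two items may need the same point. A single-exponential family of systems avoids this. The idea is related to color-coding [1].

**Lemma 4.4.** *In time $2^{O(n)}$ one can list a family $\mathcal Z$ of $2^{O(n)}$ choices of base points such that every $\xi\in\{0,1\}^V$ is the decoding of a placement of $\mathcal S(z)$ for some $z\in\mathcal Z$.*

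*Proof.* Fix $\xi$. Let $x_{\beta,s}$ be obtained from $z_{\beta,s}$ by complementing those live triples $T(\theta_v,j_v)$, $v\in\beta$, for which $\xi_v=1$. If these points are distinct, they form a placement with decoding $\xi$.

For fixed $\beta$ and $s$, the map $z_\beta\mapsto x_{\beta,s}$ is a bijection of $Q_{d'}$. Indeed, $z_\beta\mapsto z_{\beta,s}$ is a translation. The second step is an involution, since complementing a whole triple does not change whether it is constant.

There are fewer than $n$ bundles. Identify them with distinct elements of the field $\mathbb F_n$. Let $\mathcal H$ consist of the $n^2$ maps that send $\beta$ to the first $d'$ bits of $\alpha_1\beta+\alpha_0$, for $\alpha_0,\alpha_1\in\mathbb F_n$. The values of a random member of $\mathcal H$ are uniform and pairwise independent.

We fix the base points in rounds. Suppose that some are already fixed, with no collisions among their items. Give all remaining bundles tentative base points using one random member of $\mathcal H$.

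An item $(\beta,s)$ of a remaining bundle can collide only with an item $(\beta',s)$ of the same shape. Each such collision has probability $2^{-d'}$, whether $z_{\beta'}$ is fixed or tentative. By (11), the probability that some item of $\beta$ is in a collision is at most $4\cdot\frac18=\frac12$. So some member of $\mathcal H$ leaves at least half of the remaining bundles free of collisions. Fix their base points and continue. After at most $d$ rounds no bundle remains.

The outcome is described by giving, for each round, a member of $\mathcal H$ and a subset containing at least half of the remaining bundles. The number of such descriptions is at most

$$n^{2d}\,2^{\,n+n/2+n/4+\cdots}=n^{2d}4^n=2^{O(n)} .$$

The set of all descriptions does not depend on $\xi$. Let $\mathcal Z$ be the family of choices that they describe. □

### 4.3 The lower bound

Combining the preceding lemmas gives a reduction that needs no complexity hypothesis.

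**Theorem 4.5.** *Let $d$ be sufficiently large, and let $G$ be a simple graph with maximum degree at most three and at most $2^{-18}n\lfloor d/30\rfloor$ vertices. Suppose $|c_{uv}|\le n^2$ for all edges. Then the value of (9) can be computed in time $2^{O(n)}$ from the optimal values of $2^{O(n)}$ instances of (1) of order $n$. These instances can be constructed in time $2^{O(n)}$, and their entries are nonnegative integers bounded by a fixed polynomial in $n$.*

*Proof.* For each $z\in\mathcal Z$, apply Theorem 2.4 to $\mathcal S(z)$ with the objective $\sum_{uv\in E}c_{uv}g_{uv}$. Return the least value found. By Lemma 4.3, every value attained by a placement is attained by some $\xi$ in (9). By Lemma 4.4, an optimal $\xi$ is the decoding of some placement. □

ETH asserts that, for some $\kappa>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $O(2^{\kappa m})$. By the sparsification lemma [10], it implies the same statement with $m$ counting clauses and a smaller $\kappa$.

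**Theorem 4.6.** *Assume ETH. There is a constant $c>0$ such that no deterministic algorithm computes the optimal value of (1) in time $O(n^{cn})$. This holds even when the entries of $A$ are nonnegative integers bounded by a fixed polynomial in $n$.*

*Proof.* The standard reduction through not-all-equal satisfiability [18, Chapter 9] turns a formula with $m$ clauses into a maximum cut instance on a multigraph with $m'=O(m)$ edges. Replace each vertex by a path with one node for each incident edge. Give the path edges weight $m'+1$ and the original edges weight $-1$.

An optimal solution of (9) cuts no path edge, since cutting one makes the value positive. So the optimal value is minus the maximum cut. The new graph is simple, has maximum degree at most three, and has $N=2m'$ vertices.

Choose the least $d$ to which Theorem 4.5 applies. Then $n\log n\le Bm$ for an absolute constant $B$, and $n=o(m)$. An algorithm for (1) with running time $O(n^{cn})$ would decide the formula in time

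$$2^{O(n)}\,n^{cn}\le2^{cBm+o(m)} .$$

This contradicts ETH when $c<\kappa/B$. □

The reduction also compares exact formulations. Let $\mathrm{xc}(P)$ denote the least size of a linear extended formulation of a polytope $P$, or, throughout, the least size of a semidefinite one. Let $\mathrm{CUT}(G)$ be the convex hull of the vectors $(\xi_u\oplus\xi_v)_{uv\in E}$.

**Corollary 4.7.** *For $d$ and $G$ as in Theorem 4.5, we have $\mathrm{xc}(\mathcal P_d)\ge2^{-O(n)}\,\mathrm{xc}(\mathrm{CUT}(G))$.*

*Proof.* By Theorem 2.4 and Lemmas 4.3 and 4.4, $\mathrm{CUT}(G)$ is the convex hull of $2^{O(n)}$ affine images of faces of $\mathcal P_d$. Taking faces and affine images does not increase $\mathrm{xc}$. By the factorization theorems [8, 9], the columns of the slack matrix of $\mathrm{CUT}(G)$ therefore split into $2^{O(n)}$ blocks, each of nonnegative (respectively, positive semidefinite) rank at most $\mathrm{xc}(\mathcal P_d)+1$. Both ranks are subadditive over blocks of columns. The same theorems turn the resulting factorization into a formulation of $\mathrm{CUT}(G)$. □

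Thus any bound $2^{\Omega(N)}$ for cut polytopes of $N$-vertex graphs of maximum degree three gives $\mathrm{xc}(\mathcal P_d)=n^{\Omega(n)}$. We claim only this implication. Recent exponential bounds for related polytopes appear in [23].

## 5 Conclusions

We have shown, under two standard hypotheses, that the low rank of the Hamming distance matrix does not remove the worst-case difficulty of the QAP. Under the Unique Games Conjecture and P ≠ NP, no polynomial-time bound has a constant-factor guarantee, even for sparse nonnegative flows. Under ETH, every deterministic exact method, including branch and bound with any relaxation, needs time $n^{\Omega(n)}$. Neither statement conflicts with the good performance observed in [15] on particular instances.

The results have several limits. First, Theorem 3.3 excludes constant factors, but it does not determine how the best achievable factor grows with $n$. Second, the flow matrices in Theorem 4.6 become dense when they are shifted to be nonnegative, and the constant $c$ is small. It would be interesting to know whether nonnegative flows with $O(n)$ nonzero entries admit a faster exact algorithm. Finally, both reductions use a number of coordinates that grows with $n$, so neither covers the two-dimensional Manhattan grids also studied in [15].

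## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 42, 844–856, 1995.

[2] J. Batson, D.A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 1704–1721, 2012.

[3] H.L. Bodlaender, F.V. Fomin, A.M.C.A. Koster, D. Kratsch and D.M. Thilikos. A note on exact algorithms for vertex ordering problems on graphs. *Theory of Computing Systems*, 50, 420–432, 2012.

[4] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[5] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani and D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 15, 94–114, 2006.

[6] G. Cybenko, D.W. Krumme and K.N. Venkataraman. Fixed hypercube embedding. *Information Processing Letters*, 25, 35–39, 1987.

[7] M. Cygan, F.V. Fomin, A. Golovnev, A.S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017.

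[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf. Linear vs. semidefinite extended formulations: exponential separation and strong lower bounds. In *Proceedings of STOC*, 95–106, 2012.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248–264, 2013.

[10] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530, 2001.

[11] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In *Proceedings of FOCS*, 68–80, 1988.

[12] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, 767–775, 2002.

[13] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 319–357, 2007.

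[14] S. Khot and N.K. Vishnoi. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62(1), 2015.

[15] H. Mittelmann and J. Peng. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM Journal on Optimization*, 20, 3408–3426, 2010.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] OpenAI. The Unique Games Theorem. Preprint, September 23, 2026. github.com/openai/math.

[18] C.H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[19] M. Queyranne. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Operations Research Letters*, 4, 231–234, 1986.

[20] P. Raghavendra, D. Steurer and M. Tulsiani. Reductions between expansion problems. In *Proceedings of the IEEE Conference on Computational Complexity*, 64–73, 2012.

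[21] S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23, 555–565, 1976.

[22] A. Wagner and D.G. Corneil. Embedding trees in a hypercube is NP-complete. *SIAM Journal on Computing*, 19, 570–590, 1990.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
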